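\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[boxruled]{algorithm2e}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Beta}{\mathrm{Beta}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}

\title{Last-Iterate Regret Bounds for Thompson Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The regret of Thompson Sampling, summed over all rounds, is known to be asymptotically optimal. We determine how the algorithm behaves in a single, prescribed round $t$. For Bernoulli bandits with means in $(0,1)$ and a unique best arm, it plays a suboptimal arm $i$ in round $t$ with probability $\Theta(1/t)$. For almost every instance this probability is $(1+o(1))/(t\,d(\mu_i,\mu_1))$, so the Lai--Robbins bound is attained round by round. On the remaining instances, which we identify exactly, the constant oscillates forever, and we compute the oscillation. We also prove a problem-independent bound of $O(\ln^2 t\sqrt{N/((1-\mu_1)t)})$ on the expected regret in round $t$. The dependence on $1-\mu_1$ cannot be removed: there are $N$-armed instances on which, in a fixed round $t=N^{7/6-o(1)}$, Thompson Sampling plays an arm of mean zero with probability $1-o(1)$.
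\end{abstract}

\section{Introduction}
In the multi-armed bandit problem, a learner repeatedly picks one of $N$ options and sees only the outcome of the option it picked. The standard example is a clinical trial, where the options are treatments and each round is a patient. Performance is usually measured by the total regret, which adds up the losses of all the patients. The patient who arrives in round $t$ has a different question: what is the chance of receiving an inferior treatment \emph{in this round}? A bound on the total does not answer it, because an algorithm with small total regret may concentrate its mistakes on a few predictable rounds. Guarantees for a single round are called \emph{last-iterate} guarantees.

Thompson Sampling (TS) \cite{T33} plays each arm with its posterior probability of being the best. It performs well in practice \cite{CL11}, and its total regret is well understood. For Bernoulli rewards it is logarithmic \cite{AG12}, it matches the lower bound of Lai and Robbins \cite{LR85,KKM12,AG13}, and it is $O(\sqrt{NT\ln T})$ on every instance \cite{AG13}. These proofs charge the mistakes of the algorithm to plays of individual arms. They count the mistakes but do not locate them in time.

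Since TS is randomized, one may hope that it spreads its mistakes evenly, so that its regret in round $t$ is the derivative of the known bounds on the total. To our knowledge this question has remained open, and no last-iterate rate was known for TS on a fixed instance. Krishnasamy et al.~\cite{KSJS21} pointed out the lack of bounds on the mistakes of standard algorithms over short time intervals, and added forced exploration to TS for this reason.

In this paper we answer the question for both kinds of bounds. The problem-dependent bound can be differentiated, constant included, unless the means satisfy an arithmetic condition. The problem-independent bound can be differentiated up to logarithmic factors if the best mean is bounded away from $1$, and in general it cannot. The upper bounds rest on a change of measure: an arm is unlikely to look good in round $t$ because an arm that really was good would be unlikely to remain neglected until round $t$.

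We first fix the model and the algorithm, and then state the results.

\subsection{The multi-armed bandit problem}
There are $N\ge2$ arms. Each play of arm $j$ yields an independent Bernoulli reward with fixed, unknown mean $\mu_j$. In round $t=1,2,\ldots$ the algorithm plays an arm $i(t)$ and observes its reward. We number the arms so that $\mu_1=\max_j\mu_j$, and write $\Delta_j=\mu_1-\mu_j$. Let $k_j(t)$ be the number of plays of arm $j$ before round $t$. The \emph{last-iterate regret} is
$$r(t)=\Ex[\Delta_{i(t)}]=\sum_j\Delta_j\Pr(i(t)=j),$$
so that the expected total regret is $\sum_{t\le T}r(t)$. We write $d(x,y)=x\ln\frac xy+(1-x)\ln\frac{1-x}{1-y}$.

\subsection{Thompson Sampling}
We study the usual version of the algorithm, with independent uniform priors.

\medskip
\begin{algorithm}[H]
\caption{Thompson Sampling with Beta posteriors}
\For{$t=1,2,\ldots$}{
Independently for every arm $j$, draw $\theta_j(t)\sim\Beta(S+1,F+1)$, where $S$ and $F$ are the numbers of successes and failures seen so far on arm $j$.\\
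Play the arm $i(t)$ with the largest sample and record its reward.
}
\end{algorithm}
\medskip

A reward $x\in[0,1]$ can be replaced by a coin flip with bias $x$, as in \cite{AG12}. With this convention our results hold for arbitrary reward distributions on $[0,1]$.

\subsection{Our results}
For a suboptimal arm $i$, let
$$a_i=\ln\frac{1-\mu_i}{1-\mu_1},\qquad b_i=\ln\frac{\mu_1}{\mu_i}.$$
Let $w$ be the density of $\ln E+Z^2/2$, where $E$ is standard exponential, $Z$ is standard normal, and the two are independent.

\begin{theorem}\label{th:dep}{\bf(Problem-dependent rate)}
Suppose that $0<\mu_j<\mu_1<1$ for all $j\ne1$, and fix $i\neq1$. If $a_i/b_i$ is irrational, then Thompson Sampling satisfies
$$\lim_{t\to\infty}t\,\Pr(i(t)=i)=\frac1{d(\mu_i,\mu_1)}.$$
Otherwise, let $p$ be the largest number with $a_i,b_i\in p\Z$. Then, for a constant $x_0$ depending only on $\mu_i$ and $\mu_1$,
$$t\,\Pr(i(t)=i)=\frac{\psi\left(\ln t-\frac12\ln\ln t+x_0\right)}{d(\mu_i,\mu_1)}+o(1),\qquad \psi(x)=p\sum_{k\in\Z}w(x+kp).$$
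The function $\psi$ is continuous, positive and periodic with average $1$. It is not constant, so in this case the limit does not exist.
\end{theorem}

\begin{theorem}\label{th:ind}{\bf(Problem-independent bound)}
There is an absolute constant $C$ such that, for every instance with $\mu_1<1$ and every $t\ge3$, Thompson Sampling satisfies
$$r(t)\le C\,\ln^2t\,\sqrt{\frac{N}{(1-\mu_1)\,t}}.$$
\end{theorem}

\begin{theorem}\label{th:low}{\bf(Lower bound)}
For all large $N$ there is an $N$-armed instance with $\mu_1=1-N^{-1/6}\ln^3N$, and a round $t=(2+o(1))N^{7/6}/\ln^8N$, in which Thompson Sampling has $r(t)=1-o(1)$.
\end{theorem}

Theorem~\ref{th:dep} gives $r(t)=\Theta(1/t)$, and for almost every instance
$$r(t)=\frac{1+o(1)}{t}\sum_{i\ne1}\frac{\Delta_i}{d(\mu_i,\mu_1)}.$$
This is optimal, since by \cite{LR85} every algorithm with subpolynomial total regret on all instances has $\limsup_t t\Pr(i(t)=i)\ge1/d(\mu_i,\mu_1)$. It also follows that TS makes a mistake in a window of $u$ rounds starting at $t$ with probability $O(u/t)$, however short the window.

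When $\mu_1$ is bounded away from $1$, Theorem~\ref{th:ind} matches the $\Omega(\sqrt{N/t})$ lower bound for arbitrary algorithms \cite{BMS09} up to the logarithmic factor. Halving the rewards before giving them to TS yields this rate on every instance. Theorem~\ref{th:low} shows that unmodified TS does not have this rate, and that the power of $1-\mu_1$ in Theorem~\ref{th:ind} cannot be improved. In that example the \emph{average} regret of the first $t$ rounds is at most $N^{-1/12+o(1)}$, by \cite{AG13}. We do not determine the best logarithmic factor in Theorem~\ref{th:ind}, or whether $7/6$ is the largest possible exponent in Theorem~\ref{th:low}.

We now compare with earlier work. Auer et al.~\cite{ACF02} proved $r(t)=O(1/t)$ for $\epsilon_t$-greedy, which must be given a lower bound on the smallest gap and does not attain the optimal constant. The variant of TS in \cite{KSJS21} needs no such knowledge, but its forced exploration costs a polylogarithmic factor. For Tsallis-INF, Zhan et al.~\cite{ZHZ25} suggest that logarithmic regret should correspond to a last-iterate rate of $1/t$, and prove a rate of $t^{-1/2}$ for a Bregman divergence. Liu et al.~\cite{LLWY24} obtain high-probability last-iterate guarantees, at a prescribed confidence level, by eliminating arms. We know of no earlier proof, for any algorithm, that the Lai--Robbins constant is attained round by round.

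For TS itself, Sellke and Slivkins~\cite{SS23} showed that the expected reward per round is nondecreasing when the instance is drawn from the algorithm's product prior. In that Bayesian setting the last iterate is thus no worse than the average, which by Theorem~\ref{th:low} is far from true on fixed instances. Fan and Glynn~\cite{FG22} and Han~\cite{H26} prove limit theorems for the counts $k_i(t)$ under Gaussian versions of TS. Such theorems describe typical runs, and do not control events of probability $1/t$.

\section{Proofs}
\paragraph{Proof Outline:}
The posterior probability that an arm exceeds a level $y$ is at most the likelihood ratio between $y$ and its true mean. Hence the chance of a high sample in round $t$ is at most, roughly, the chance that an arm of mean $y$ has been played only a few times by round $t$ (Lemma~\ref{lem:com}). The latter event concerns the whole past, so it can be bounded by waiting times (Lemmas~\ref{lem:wait} and~\ref{lem:inv}). This leads to Theorem~\ref{th:ind}. It also shows that arm $i$ effectively competes against the constant $\mu_1$ (Lemma~\ref{lem:red}), after which Theorem~\ref{th:dep} becomes a renewal problem (Lemma~\ref{lem:ren}). Theorem~\ref{th:low} uses the fact that near $1$ the posterior tail is governed by the number of failures. We arrange for the good arms to finish collecting their second failures at a predictable time, when many bad arms still have only one.

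\medskip
Except in the proof of Theorem~\ref{th:low}, all means lie in $(0,1)$. This loses nothing in Theorem~\ref{th:ind}, because $r(t)$ is continuous in the means. We write $f^B_{n,y}$ and $F^B_{n,y}$ for the binomial mass function and cdf. The Facts are collected in Appendix~\ref{app:facts}.

\begin{definition}
The rewards are drawn in advance, as a table $X$: the $n$th play of arm $j$ returns $X_{j,n}$. Let $S_{j,n}=X_{j,1}+\dots+X_{j,n}$. The history $\cF_{t-1}$ consists of the samples, plays and observed rewards before round $t$. Let $\pi_j(t)=\Pr(i(t)=j\mid\cF_{t-1})$. Given $\cF_{t-1}$, the samples of round $t$ are independent of $X$.
\end{definition}

\begin{definition}
For $y\in(0,1)$, the likelihood and the posterior tail of arm $j$ after $n$ plays are
$$\ell_{j,n}(y)=y^{S_{j,n}}(1-y)^{n-S_{j,n}},\qquad q_{j,n}(y)=F^B_{n+1,y}(S_{j,n}).$$
\end{definition}
By Fact~\ref{f:bin}, $\Pr(\theta_j(t)>y\mid\cF_{t-1})=q_{j,k_j(t)}(y)$. Conditioning on the last of the $n+1$ trials gives
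\begin{equation}\label{eq:sand}
(1-y)F^B_{n,y}(S_{j,n})\le q_{j,n}(y)\le F^B_{n,y}(S_{j,n}).
\end{equation}

\begin{definition}
Let $M(s)=\max_j\theta_j(s)$, and call round $s$ \emph{$y$-low} if $M(s)\le y$. Let $D(t,y)$ be the number of $y$-low rounds before round $t$. Let $W_{j,n}(y)$ be the number of $y$-low rounds $s$ with $k_j(s)=n$.
\end{definition}

\begin{lemma}\label{lem:com}
If $\mu_j<y$, then
\begin{equation}\label{eq:lr}
q_{j,n}(y)\le\ell_{j,n}(y)/\ell_{j,n}(\mu_j).
\end{equation}
Further, let $J$ be a set of arms with means below $y$, and let $\Pr'$ refer to the instance in which their means are changed to $y'\in(0,1)$. Let $A\in\cF_{t-1}$ be an event on which $\ell_{j,k_j(t)}(y)\le e\,\ell_{j,k_j(t)}(y')$ for all $j\in J$. Then
$$\Pr\big(A,\ \theta_j(t)>y\text{ for all }j\in J\big)\le e^{|J|}\,{\Pr}'(A).$$
\end{lemma}
\begin{proof}
The ratio $\Lambda(s)=f^B_{n,y}(s)/f^B_{n,\mu_j}(s)$ increases with $s$. So $F^B_{n,y}(S)=\sum_{s\le S}\Lambda(s)f^B_{n,\mu_j}(s)\le\Lambda(S)$, and \eqref{eq:lr} follows from \eqref{eq:sand}. As the samples are conditionally independent, the probability in the second claim equals
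$$\Ex\Big[1_A\prod_{j\in J}q_{j,k_j(t)}(y)\Big]\le e^{|J|}\,\Ex\Big[1_A\prod_{j\in J}\frac{\ell_{j,k_j(t)}(y')}{\ell_{j,k_j(t)}(\mu_j)}\Big].$$
The last product is the density of $\Pr'$ with respect to $\Pr$ on $\cF_{t-1}$.
\end{proof}

Let $h(x,y)=1-\sqrt{xy}-\sqrt{(1-x)(1-y)}$, which increases as $x$ and $y$ move apart. For $x<y$,
\begin{equation}\label{eq:hel}
h(x,y)=\tfrac12(\sqrt y-\sqrt x)^2+\tfrac12(\sqrt{1-x}-\sqrt{1-y})^2\ge\frac{(y-x)^2}{8\min\{y,1-x\}}.
\end{equation}

\begin{lemma}\label{lem:conc}
If $y>\mu_j$ then $\Ex[q_{j,n}(y)]\le e^{-nh(\mu_j,y)}$, and if $y<\mu_j$ then $\Ex[1-q_{j,n}(y)]\le e^{-nh(\mu_j,y)}$. If $m\,h(\mu_j,y)\ge5\ln t$, then with probability at least $1-t^{-3}$, the sample $\theta_j(s)$ lies on the same side of $y$ as $\mu_j$ in every round $s\le t$ with $k_j(s)\ge m$.
\end{lemma}
\begin{proof}
Let $y>\mu_j$. Since $q\le\sqrt q$, inequality \eqref{eq:lr} gives $\Ex[q_{j,n}(y)]\le(1-h(\mu_j,y))^n$. The other case follows by exchanging successes and failures. The last claim is a union bound over $t$ rounds and at most $t$ values of $k_j(s)$.
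\end{proof}

The next lemma is a waiting-time form of an argument of Agrawal and Goyal \cite[Lemma~1]{AG13}. We will also apply it to suboptimal arms whose means have been raised by Lemma~\ref{lem:com}.

\begin{lemma}\label{lem:wait}
Write $q=q_{j,n}(y)$. For all $u\ge0$, $\Pr(W_{j,n}(y)\ge u\mid X)\le(1-q)^u$. In particular, $\Ex[W_{j,n}(y)\mid X]\le(1-q)/q$.
\end{lemma}
\begin{proof}
In each round reveal $\theta_j(s)$ last. Call the round a trial if $k_j(s)=n$ and all other samples are at most $y$. In each trial $\theta_j(s)>y$ with conditional probability $q$. When this happens arm $j$ is played, and there are no more trials. The rounds counted by $W_{j,n}(y)$ are the trials in which it does not happen.
\end{proof}

\begin{lemma}\label{lem:inv}
If arm $j$ has mean $y$, then for every integer $k\ge0$,
$$\Ex\sum_{n:\ n-S_{j,n}=k}\min\Big\{t,\frac1{q_{j,n}(y)}\Big\}\le\frac{1+\ln t}{1-y}.$$
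\end{lemma}
\begin{proof}
Let $\tau$ be the index of the $(k+1)$st failure of the arm, and let $G$ be its cdf. If $n-S_{j,n}=k$, then $q_{j,n}(y)$ is the probability of at least $k+1$ failures in $n+1$ trials, which is $G(n+1)$. Also $(1-y)\Pr(n-S_{j,n}=k)=\Pr(\tau=n+1)$. The left side is therefore $\Ex[\min\{t,1/G(\tau)\}]/(1-y)$. Now use $\Pr(G(\tau)\le u)\le u$.
\end{proof}

The remaining two lemmas assume the hypotheses of Theorem~\ref{th:dep}. In them, and in the proof of that theorem, constants may depend on the instance. We abbreviate $a=a_i$, $b=b_i$, $d=d(\mu_i,\mu_1)$, $S_n=S_{i,n}$ and $q_n=q_{i,n}(\mu_1)$. Let
$$R_n=\ln\frac{\ell_{i,n}(\mu_i)}{\ell_{i,n}(\mu_1)}=a(n-S_n)-bS_n.$$
This is a random walk whose step $\xi$ satisfies $\Ex[\xi]=d$ and $\Ex[e^{-\xi}]=1$. By strict convexity, $\Ex[e^{-\alpha\xi}]<1$ for $0<\alpha<1$.

\begin{lemma}\label{lem:red}
There is $c>0$ such that $\Ex|\pi_i(t)-q_{k_i(t)}|=O(t^{-1-c})$.
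\end{lemma}
\begin{proof}
We apply Lemma~\ref{lem:com} to arm $i$, and to pairs of suboptimal arms. See Appendix~\ref{app:red}.
\end{proof}

\begin{lemma}\label{lem:ren}
Let $E_0,E_1,\ldots$ be independent standard exponentials, independent of the walk. Let $f_k$ be the density of $\sum_{j=0}^kE_je^{R_j}$ given the walk, and put $H(x)=\Ex\sum_{k\ge0}e^xf_k(e^x)$. Then $H$ is bounded, and $H(x)-H_\infty(x)\to0$ as $x\to\infty$. Here $H_\infty=1/d$ if $a/b$ is irrational. Otherwise, for a real constant $c_0$,
$$H_\infty(x)=\frac pd\sum_{k\in\Z}w_0(x+c_0+kp),$$
where $w_0(x)=\exp(x-e^x)$ is the density of $\ln E_0$.
\end{lemma}
\begin{proof}
The function $H$ satisfies a renewal equation on the line. See Appendix~\ref{app:ren}.
\end{proof}

\paragraph{Proof of Theorem~\ref{th:dep}.}
Let $L=\ln t$.

\emph{Step 1: removing the other arms.} Given $X$, let $G_0,G_1,\ldots$ be independent geometric variables on $\{1,2,\ldots\}$ with parameters $q_0,q_1,\ldots$, and define
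\begin{equation}\label{eq:V}
V_u(n)=\sum_{k\ge n}\Pr(G_n+\dots+G_k=u\mid X).
\end{equation}
This is the probability of a play in the $u$th round, for an arm that starts with $n$ plays and is played exactly when its sample exceeds $\mu_1$. Thus $V_1(n)=q_n$ and
$$V_{u+1}(n)=(1-q_n)V_u(n)+q_nV_u(n+1).$$
Let $n_0=\lceil5L/h(\mu_i,\mu_1)\rceil$. By Fact~\ref{f:sum} and Lemma~\ref{lem:conc},
\begin{equation}\label{eq:crude}
\sup_nV_u(n)\le\frac{(n_0+1)^2}{u}+Y,\qquad\text{where }Y=\sum_{k>n_0}q_k\text{ and }\Ex[Y]=O(t^{-5}).
\end{equation}
For $s<t$ and $n=k_i(s)$, the recursion gives
$$\Ex\big[V_{t-s}(k_i(s+1))\mid\cF_{s-1},X\big]=V_{t-s+1}(n)+(\pi_i(s)-q_n)\big(V_{t-s}(n+1)-V_{t-s}(n)\big).$$
Take expectations and sum over $s_0\le s<t$, where $s_0=\lceil e^{\sqrt L}\rceil$. By Lemma~\ref{lem:red} and \eqref{eq:crude}, the last terms add up to
$$O\Big(t^{-4}+\sum_{s=s_0}^{t-1}\frac{L^2}{s^{1+c}(t-s)}\Big)=O\Big(t^{-4}+\frac{L^2}{s_0^c\,t}+\frac{L^3}{t^{1+c}}\Big)=o(1/t).$$
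Using Lemma~\ref{lem:red} once more in round $t$, we get
\begin{equation}\label{eq:ideal}
\Pr(i(t)=i)=\Ex[V_u(k_i(s_0))]+o(1/t),\qquad u=t-s_0+1.
\end{equation}

\emph{Step 2: only a short window of counts matters.} As in nonlinear renewal theory \cite{LS77}, we stop the walk just before the critical level and then freeze a slowly changing factor. Write $q_n=\rho_ne^{-R_n}$. By \eqref{eq:sand} and \eqref{eq:lr},
$$(1-\mu_1)f^B_{n,\mu_i}(S_n)\le\rho_n\le1.$$
Let $K=(\ln L)^2$, $m=\lceil K^2\rceil$ and $\nu=\min\{n:R_n\ge L-K\}$. Let $\mathcal G$ be the event that
\begin{enumerate}
\item[(i)] $L/(2d)\le\nu\le2L/d$;
\item[(ii)] $|S_n-n\mu_i|\le\sqrt n\ln L$ and $\rho_n\ge L^{-6}$ for all $n\le3L/d$;
\item[(iii)] $R_{\nu+k}-R_\nu\ge kd/2$ for all $k\ge m$.
\end{enumerate}
Then $\Pr(\mathcal G^c)=O(L^{-4})$. For the condition on $\rho_n$ this follows from $\Pr(f^B_{n,\mu_i}(S_n)\le v)\le(n+1)v$, and for the others from Hoeffding's inequality. By \eqref{eq:crude}, the event $\mathcal G^c$ contributes $o(1/t)$ to \eqref{eq:ideal}.

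On $\mathcal G$, the terms of \eqref{eq:V} with $k>\nu+m$ add up to at most
$$\sum_{k>\nu+m}e^{-R_k}=O(e^{K-md/2}/t)=o(1/t).$$
So if $n>\nu$, Fact~\ref{f:sum} gives $V_u(n)=O(m^2/t)$. We have $\Ex[k_i(s_0)]=O(\ln s_0)$ by \cite{AG12,AG13}, and hence $\Pr(k_i(s_0)>\nu)=O(L^{-1/2})$. This event therefore also contributes $o(1/t)$.

Now assume $\mathcal G$ and $n\le\nu$. For $k<\nu$ we have $q_k\ge e^KL^{-6}/t$. A union bound over these $O(L)$ values of $k$ gives
$$\Pr(G_0+\dots+G_{\nu-1}>t/L\mid X)\le\nu\exp\big(-\Omega(e^KL^{-8})\big)=O(t^{-3}).$$
Thus, up to an error $o(1/t)$, $V_u(n)$ is an average over $v\in[t-2t/L,\,t]$ of
$$\tilde V_v=\sum_{k=0}^m\Pr(G_\nu+\dots+G_{\nu+k}=v\mid X).$$

\emph{Step 3: evaluating the window.} Let $Z_k=(S_k-k\mu_i)/\sqrt{k\mu_i(1-\mu_i)}$. On $\mathcal G$, for $\nu\le k\le\nu+m$ and a constant $\kappa>0$,
\begin{equation}\label{eq:rho}
\rho_k=\kappa\,k^{-1/2}e^{-Z_k^2/2}\,\big(1+O(L^{-1/3})\big)=\rho_\nu\big(1+O(L^{-1/3})\big).
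\end{equation}
To see this, consider the sum $q_k=\sum_{s\le S_k}f^B_{k+1,\mu_1}(s)$. The ratio of term $s-1$ to term $s$ is $\frac{s(1-\mu_1)}{(k+2-s)\mu_1}$. It increases with $s$, and equals $e^{-a-b}(1+O(L^{-1/2}\ln L))$ for $S_k-K\le s\le S_k$. Also
$$f^B_{k+1,\mu_1}(S_k)=\frac{(k+1)(1-\mu_1)}{k+1-S_k}\,e^{-R_k}f^B_{k,\mu_i}(S_k).$$
Summing the geometric series and applying Stirling's formula to $f^B_{k,\mu_i}(S_k)$ proves the first equality in \eqref{eq:rho}. The second holds because $Z_k^2-Z_\nu^2=O(mL^{-1/2}\ln L)$.

For rates $\lambda=(\lambda_0,\dots,\lambda_m)$, let $\phi(\lambda;s)$ be the sum over $k\le m$ of the densities at $s$ of $E_0/\lambda_0+\dots+E_k/\lambda_k$. Let $\mathbf q=(q_\nu,\dots,q_{\nu+m})$, and let $A$ be the matrix with entries $A_{k,k}=-q_{\nu+k}$ and $A_{k,k+1}=q_{\nu+k}$, and zeros elsewhere. Then $\tilde V_v$ is the first entry of $(I+A)^{v-1}\mathbf q$, and $\phi(\mathbf q;v-1)$ is the first entry of $e^{(v-1)A}\mathbf q$. Both $I+A$ and $e^A$ are substochastic, and $\|\mathbf q\|_\infty\le e^{K+bm}/t=t^{-1+o(1)}$. Hence
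$$|\tilde V_v-\phi(\mathbf q;v-1)|=O(t\|\mathbf q\|_\infty^3)=o(1/t).$$
By Fact~\ref{f:sum}, $s\,\phi(\lambda;s)=\phi(s\lambda;1)$ is at most $(m+1)^2$, and its derivative in each $\ln(s\lambda_k)$ is $O(m^2)$. Set $\lambda_k=q_\nu e^{-(R_{\nu+k}-R_\nu)}$. By \eqref{eq:rho}, $(v-1)q_{\nu+k}=t\lambda_k(1+O(L^{-1/3}))$. Since $m^3L^{-1/3}\to0$, we get, uniformly on $\mathcal G$ and over $n\le\nu$,
$$t\,V_u(n)=t\,\phi(\lambda;t)+o(1).$$

The excluded events have probability $O(L^{-1/2})$, and $t\phi(\lambda;t)\le(m+1)^2$ always. So $t\Pr(i(t)=i)=\Ex[t\phi(\lambda;t)]+o(1)$. The walk restarts afresh at $\nu$. Given its past, the expectation of $t\phi(\lambda;t)$ is therefore the sum of the terms $k\le m$ of $H(\ln(tq_\nu))$. As $tq_\nu\le e^K$, Fact~\ref{f:sum} bounds the other terms by
$$\sum_{k>m}\Ex\min\{k+1,e^{K-R_k}\}\le\sum_{k>m}\sqrt{(k+1)e^K}\,\big(\Ex[e^{-\xi/2}]\big)^k=o(1).$$
On $\mathcal G$ we have $\ln(tq_\nu)\ge K-a-6\ln L\to\infty$. By Lemma~\ref{lem:ren},
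$$t\Pr(i(t)=i)=\Ex\big[H_\infty(L-R_\nu+\ln\rho_\nu)\big]+o(1).$$
This settles the irrational case.

In the rational case $R_\nu\in p\Z$, so $R_\nu$ can be dropped. By the law of large numbers $\nu/L\to1/d$, and by Anscombe's theorem (Fact~\ref{f:walk}) $Z_\nu$ converges in distribution to a standard normal $Z$. So, by \eqref{eq:rho}, $\ln\rho_\nu+\frac12\ln L$ converges in distribution to $\ln(\kappa\sqrt d)-Z^2/2$. The translates of $H_\infty$ are uniformly bounded and equicontinuous. This gives the stated formula, with $x_0=c_0+\ln(\kappa\sqrt d)$, and shows that $\psi$ is continuous and positive. The Fourier coefficient of $\psi$ at $\omega=2\pi/p$ is $\Gamma(1+\im\omega)(1-\im\omega)^{-1/2}\ne0$, so $\psi$ is not constant. Finally, $\ln t-\frac12\ln\ln t$ diverges with vanishing increments, so every value of $\psi/d$ is a limit point. \qed

\paragraph{Proof of Theorem~\ref{th:ind}.}
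All constants in this proof are absolute. Let $\gamma=1-\mu_1$, $L=\ln t$ and $\beta=L^2\sqrt{N/(\gamma t)}$. We may assume that $\beta$ is below a small constant. Set
$$\epsilon=\frac{20\gamma\beta}L=20L\sqrt{\frac{\gamma N}t},\qquad y^+=\mu_1+\epsilon,\qquad m=\frac t{4N}.$$
Then $L\ge2$ and $\epsilon\le\gamma/3$. Call a play \emph{early} if the arm has had fewer than $m$ previous plays. There are at most $t/4+N\le t/2-1$ early plays.

\emph{Step 1: most rounds are $y^+$-low.} By \eqref{eq:hel}, $m\,h(\mu_j,y^+)\ge m\epsilon^2/(8\gamma)\ge5L$ for every $j$. By Lemma~\ref{lem:conc}, with probability at least $1-t^{-2}$ every round $s<t$ with $M(s)>y^+$ is an early play. Therefore
\begin{equation}\label{eq:low}
\Pr(D(t,y^+)<t/2)\le t^{-2}.
\end{equation}

\emph{Step 2: $M(t)$ is not far below $\mu_1$.} We claim that for $3\epsilon\le x\le\gamma$,
\begin{equation}\label{eq:def}
\Pr(M(t)\le\mu_1-x)=O\Big(\frac{\gamma L^2}{x^2t}\Big).
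\end{equation}
We may assume $x<\mu_1$. Let $z_k=\mu_1-kx/3$ for $k=0,1,2,3$. By \eqref{eq:hel}, $h(z_{k+1},z_k)\ge x^2/(144\gamma)\ge5L/m$. So, with probability at least $1-t^{-2}$, the following holds in all rounds up to $t$ for the arms that have at least $m$ plays: those with mean at most $z_2$ have samples below $z_1$, and those with mean above $z_2$ have samples above $z_3$.

Suppose that this holds and $M(t)\le z_3$. Then every arm with mean above $z_2$ has $k_j(t)<m$. Thus every round $s<t$ with $M(s)>z_1$ is an early play, and $D(t,z_1)\ge t/2$. By Lemma~\ref{lem:wait},
$$\Ex[D(t,z_1)]\le\sum_{n<t}\Ex\min\Big\{t,\frac{1-q_{1,n}(z_1)}{q_{1,n}(z_1)}\Big\}.$$
Let $n_1=720\gamma L/x^2$. A term with $n>n_1$ is at most $2t\,\Ex[1-q_{1,n}(z_1)]\le2t^{-4}$, by Lemma~\ref{lem:conc}. Since $\gamma n_1\ge720L$, Fact~\ref{f:bin} shows that the first $\lfloor n_1\rfloor$ rewards of arm $1$ contain at most $6\gamma n_1$ failures, except with probability $t^{-5}$. Using $q_{1,n}(z_1)\ge q_{1,n}(\mu_1)$ and Lemma~\ref{lem:inv}, the terms with $n\le n_1$ add up to at most
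$$(6\gamma n_1+1)\frac{1+L}\gamma+t^{-3}=O(\gamma L^2/x^2).$$
Markov's inequality now gives \eqref{eq:def}. Integrating over $x$,
\begin{equation}\label{eq:int}
\Ex\min\{\gamma,(\mu_1-M(t))^+\}\le3\epsilon+O\Big(\frac{\gamma L^2}{\epsilon t}\Big)=O(\epsilon).
\end{equation}

\emph{Step 3: an arm with a large gap rarely has a high sample.} Let $\eta_i=\gamma\Delta_i/(200L)$ and $y_i=\mu_1-\eta_i$. We claim that if $\eta_i>\epsilon$, then
\begin{equation}\label{eq:high}
\Pr(\theta_i(t)>y_i)=O\Big(\frac{L^2}{\gamma\Delta_i^2t}\Big).
\end{equation}
Let $n_0=160Ly_i/\Delta_i^2$. As $y_i-\mu_i\ge\Delta_i/2$, inequality \eqref{eq:hel} gives $n_0h(\mu_i,y_i)\ge5L$. Write $n=k_i(t)$ and $S=S_{i,n}$, and let
$$A=\{n\le n_0,\ \ D(t,y^+)\ge t/2,\ \ q_{i,n}(y_i)\ge t^{-2}\}\in\cF_{t-1}.$$
By Lemma~\ref{lem:conc} and \eqref{eq:low}, $\Pr(\theta_i(t)>y_i,\,A^c)\le3t^{-2}$.

On $A$, \eqref{eq:sand} and Fact~\ref{f:bin} give $ny_i-S\le2\sqrt{Lny_i}\le26Ly_i/\Delta_i$. For $z\in[y_i,y^+]$ we then have $nz-S\le26Ly_i/\Delta_i+2n_0\eta_i\le27Ly_i/\Delta_i$. Hence
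$$\ln\frac{\ell_{i,n}(y_i)}{\ell_{i,n}(y^+)}=\int_{y_i}^{y^+}\frac{nz-S}{z(1-z)}\,dz\le2\eta_i\cdot\frac{27L}{\Delta_i}\cdot\frac2\gamma<1.$$
By Lemma~\ref{lem:com}, $\Pr(\theta_i(t)>y_i,\,A)\le e\Pr'(A)$, where arm $i$ has mean $y^+$ under $\Pr'$. The event $A$ implies $\sum_{k\le n_0}\min\{t,W_{i,k}(y^+)\}\ge t/2$. By Lemmas~\ref{lem:wait} and~\ref{lem:inv},
$${\Pr}'(A)\le\frac2t\,(n_0+1)\,\frac{1+L}{1-y^+},$$
which proves \eqref{eq:high}.

\emph{Step 4: combining.} If $i(t)=i$ and $\theta_i(t)\le y_i$, then $\eta_i\le\min\{\gamma,\mu_1-M(t)\}$. Therefore
$$\Delta_{i(t)}\le\frac{200L}\gamma\Big(\epsilon+\min\{\gamma,(\mu_1-M(t))^+\}\Big)+\sum_{i:\ \eta_i>\epsilon}\Delta_i\,1\{\theta_i(t)>y_i\}.$$
By \eqref{eq:int}, the first term has expectation $O(\beta)$. The arms in the sum have $\Delta_i>\beta$, so by \eqref{eq:high} the sum has expectation $O(NL^2/(\gamma\beta t))=O(\beta)$. \qed

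\paragraph{Proof of Theorem~\ref{th:low}.}
Here $L=\ln N$, and ``with high probability'' means with probability $1-o(1)$. Take $G=\lfloor N/L^5\rfloor$ \emph{good} arms of mean $1-\delta$ and $B=N-G$ \emph{bad} arms of mean $0$. Set
$$\delta=\frac{L^3}{N^{1/6}},\qquad n_*=\frac{L^2}\delta,\qquad x_*=\frac L{\sqrt N},$$
so that $n_*^3x_*=L^{-2}$. Let $b(s)$ be the number of plays of bad arms before round $s$. Define
$$P_s(x)=\Pr(M(s)<1-x\mid\cF_{s-1}),\qquad u_s=\int_0^{x_*}xP_s(x)\,dx,\qquad U_s=\sum_{v<s}u_v.$$
Note that $u_s\le1/L$. Let $\sigma$ be the first round $s$ in which $b(s)\ge3B/2$, or $U_s\ge L$, or some $k_j(s)\ge n_*$.

\emph{Step 1: play probabilities.} Let $s<\sigma$, and let arm $j$ have $n$ plays and $F$ failures. The density of $1-\theta_j(s)$ is $(n+1)\binom nFx^F(1-x)^{n-F}$, and $\Pr(\theta_j(s)<1-x\mid\cF_{s-1})\ge(1-x)^{n+1}$. The last quantity is $1-o(1)$ for $x\le x_*$. Multiplying over all arms gives $P_s(x)\ge(1-x)^{N(n_*+1)}$, so $u_s\ge N^{-3}$.

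At least $B/4$ bad arms have at most one play. So the probability that all samples other than $\theta_j(s)$ are below $1-x_*$ is at most $(1-x_*^2)^{B/4-1}\le e^{-L^2/5}=o(u_s)$. Integrating over the value of $1-\theta_j(s)$, we obtain uniformly
$$\pi_j(s)=(1+o(1))\,(n+1)\binom nF\int_0^{x_*}x^FP_s(x)\,dx+o(u_s).$$
For $F\ge2$ we have $(n+1)\binom nFx_*^{F-1}\le2n_*^3x_*=o(1)$. Hence, for large $N$,
\begin{equation}\label{eq:rates}
\pi_j(s)\ge\frac{n+1}{2x_*}u_s\ \ (F=0),\qquad \frac{n^2}2u_s\le\pi_j(s)\le3n^2u_s\ \ (F=1),\qquad \pi_j(s)\le u_s\ \ (F\ge2).
\end{equation}

\emph{Step 2: with high probability $b(\sigma)\ge3B/2$.} By \eqref{eq:rates}, in a round $s<\sigma$ some bad arm is played with probability at least $Bu_s/8$. As $b(\sigma)\le2B$, we get $\Ex[U_\sigma]\le16$. So $U_\sigma<L$ with high probability.

Let $\tau_j<\tau'_j$ be the indices of the first two failures of arm $j$. With high probability $\tau'_j<n_*/2$ for all $j$. Let $Y_j=(k_j(\sigma)-\tau_j')^+$. By \eqref{eq:rates}, $\exp((k_j(s)-\tau'_j)^+-2U_s)$ stopped at $\sigma$ is a supermartingale, so $\Ex[e^{Y_j}]\le e^{2L+2}$. With high probability, then, $Y_j<n_*/2$ and $k_j(\sigma)<n_*$ for all $j$. This proves the claim. We also get from \eqref{eq:rates} that
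\begin{equation}\label{eq:extra}
\Ex\sum_{j\text{ good}}Y_j\le G\,\Ex[U_\sigma]=o(N).
\end{equation}

\emph{Step 3: the good arms reach two failures first.} Let $\sigma'$ be the first round with $b(s)\ge5B/4$. With high probability $\sigma'\le\sigma$. Before $\sigma'$, at least $B/4$ plays go to bad arms that have been played already. By \eqref{eq:rates}, the expected number of such plays in rounds $s<\sigma$ with $U_s<1/L$ is at most $6B/L$. So $U_{\sigma'}\ge1/L$ with high probability.

For a good arm $j$, let $C_j$ be the sum of $u_s$ over the rounds $s<\sigma$ with $k_j(s)<\tau'_j$. For each $n$, the sum of $\pi_j(s)$ over the rounds with $k_j(s)=n$ has expectation at most $1$ given $X$. By \eqref{eq:rates},
$$\Ex[C_j\mid X]\le\sum_{n<n_*}\frac{2x_*}{n+1}+\sum_{n\ge\tau_j}\frac2{n^2}\le2x_*L+\frac4{\tau_j}.$$
Since $x_*\le\delta$ and $\Ex[1/\tau_j]=\frac\delta{1-\delta}\ln\frac1\delta\le\delta L$, we get $\Pr(C_j\ge1/L)\le6\delta L^2$. On the events above, $k_j(\sigma')<\tau_j'$ implies $C_j\ge1/L$, and so
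$$\sum_{j\text{ good}}(\tau'_j-k_j(\sigma'))^+\le n_*\cdot\#\{j\text{ good}:C_j\ge1/L\}.$$
The right side has expectation at most $6GL^4=o(N)$.

\emph{Step 4: locating the mistakes.} By Step 3 and \eqref{eq:extra}, with high probability the number of plays of good arms is $\sum_{j\text{ good}}\tau'_j+o(N)$ at both times $\sigma'$ and $\sigma$. This sum has mean $2G/\delta$ and standard deviation $O(\sqrt G/\delta)=o(N)$. So with high probability
$$\sigma'=\frac{2G}\delta+\frac54N+o(N),\qquad\sigma=\frac{2G}\delta+\frac32N+o(N),$$
and only $o(N)$ of the plays between these times go to good arms. Hence, in the fixed window $1.3N\le t-2G/\delta\le1.4N$, the expected fraction of plays of bad arms is $1-o(1)$. Some round $t$ of this window has $r(t)=1-o(1)$. \qed

\appendix
\section{Standard facts used in the proofs}\label{app:facts}

\begin{fact}[Binomial distribution]\label{f:bin}
For integers $0\le S\le n$, $\Pr(\Beta(S+1,n-S+1)>y)=F^B_{n+1,y}(S)$. If $Y$ is binomial with parameters $n,y$, then $\Pr(Y\le\lceil ny\rceil)\ge1/2$. Moreover, $\Pr(Y\le ny-u)\le e^{-u^2/(2ny)}$ for $u\ge0$, and $\Pr(Y\ge u)\le2^{-u}$ for $u\ge6ny$.
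\end{fact}

\begin{fact}[Sums of waiting times]\label{f:sum}
(a) If $T$ is a sum of independent geometric variables with parameters $q_0,\dots,q_k$, then
$$\Pr(T=u)\le\min\{(k+1)/u,\,q_0,\dots,q_k\}.$$
(b) Let $f$ be the density of a sum of independent exponentials with rates $\lambda_0,\dots,\lambda_k$. Let $f^{[j]}$ be the density after one more independent exponential of rate $\lambda_j$ is added. Then
$$f(s)\le\min\{(k+1)/s,\,\lambda_0,\dots,\lambda_k\},\qquad\lambda_j\,\frac{\partial f(s)}{\partial\lambda_j}=f(s)-f^{[j]}(s).$$
\end{fact}
\begin{proof}
A convolution is bounded by the maximum of each of its factors. If $G,G'$ are independent geometric variables with parameter $q$, then $v\Pr(G=v)=\Pr(G+G'=v+1)/q$. Therefore
$$u\Pr(T=u)=\sum_j\Ex[G_j1\{T=u\}]=\sum_j\frac{\Pr(T+G'_j=u+1)}{q_j}\le k+1.$$
In the same way $sf(s)=\sum_jf^{[j]}(s)/\lambda_j\le k+1$. The formula for the derivative follows from $\lambda\,\partial_\lambda(\lambda e^{-\lambda s})=\lambda e^{-\lambda s}-\lambda^2se^{-\lambda s}$.
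\end{proof}

\begin{fact}[Random walks]\label{f:walk}
Let $R_k$ be a random walk with $R_0=0$ and bounded steps of mean $d>0$ and variance $v>0$.

(a) {\rm\cite[Section XI.9]{F71}} The measure $U(I)=\sum_{k\ge0}\Pr(R_k\in I)$ is uniformly bounded on unit intervals. If the step distribution is non-arithmetic, then $U(x+I)\to|I|/d$ as $x\to\infty$, for every bounded interval $I$. If it is arithmetic with span $p$, then $U(\{kp\})\to p/d$ as $k\to\infty$.

(b) {\rm\cite{A52}} If $\nu_L$ are random positive integers and $\nu_L/L$ converges in probability to a positive constant, then $(R_{\nu_L}-d\nu_L)/\sqrt{v\nu_L}$ converges in distribution to a standard normal.
\end{fact}

\section{Proof of Lemma~\ref{lem:red}}\label{app:red}
Let $t$ be large, $L=\ln t$ and $y^\pm=\mu_1\pm t^{-1/3}$. Fix $z$ with $\max_{j\ne1}\mu_j<z<\mu_1$, and let $n_0=\lceil5L/\min_jh(\mu_j,z)\rceil$. The events $\{i(t)=i\}$ and $\{\theta_i(t)>\mu_1\}$ can differ only on the events listed on the right below. Hence
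\begin{equation}\label{eq:three}
\Ex|\pi_i(t)-q_{k_i(t)}|\le\Pr\big(\theta_1(t)\notin(y^-,y^+]\big)+\Pr\big(\theta_i(t)\in(y^-,y^+]\big)+\sum_{j\ne1,i}\Pr\big(\theta_i(t),\theta_j(t)>y^-\big).
\end{equation}

By Lemma~\ref{lem:conc}, there is an event $\mathcal E$ of probability $1-O(t^{-3})$ on which two things hold in all rounds up to $t$. Every arm with at least $n_0$ plays has its sample on the same side of $z$ as its mean. If arm $1$ has at least $t^{3/4}$ plays, its sample is in $(y^-,y^+]$. On $\mathcal E$ we have $D(t,y^+)\ge t/2$.

Let $\lambda=L^3/t$. For any instance, any arm $j$ and any level $y$, Lemma~\ref{lem:wait} gives
\begin{equation}\label{eq:stuck}
\Pr\Big(\sum_{n\le n_0}W_{j,n}(y)\ge\frac t2,\ \ \min_{n\le n_0}q_{j,n}(y)>\lambda\Big)\le(n_0+1)(1-\lambda)^{t/(2n_0+2)}=O(t^{-3}).
\end{equation}

\paragraph{Bounding the first term.}
On $\mathcal E$, the event in the first term requires $k_1(t)<t^{3/4}$. Then at most $t^{3/4}+Nn_0$ of the rounds before $t$ have $M(s)>z$, and all the others have $k_1(s)<n_0$. So $\sum_{n\le n_0}W_{1,n}(z)\ge t/2$. By \eqref{eq:stuck}, it suffices to bound $\Pr(q_{1,n}(z)\le\lambda)$ for each $n\le n_0$.

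Let $s^*$ be the largest integer $s\ge0$ with $F^B_{n,z}(s)\le\lambda/(1-z)$. By \eqref{eq:sand}, the probability is zero if there is no such integer, and is at most $F^B_{n,\mu_1}(s^*)$ otherwise. In the second case $(1-z)^n\le\lambda/(1-z)$, so $n=\Omega(L)$. Also $s^*<nz$, by Fact~\ref{f:bin}. For $s\le nz$ we have $f^B_{n,\mu_1}(s)\le e^{-nd(z,\mu_1)}f^B_{n,z}(s)$. Therefore
$$F^B_{n,\mu_1}(s^*)\le e^{-nd(z,\mu_1)}\frac\lambda{1-z}=O(t^{-1-c'})$$
for some $c'>0$. The first term of \eqref{eq:three} is thus $O(Lt^{-1-c'}+t^{-3})$.

\paragraph{Bounding the third term.}
Let $J$ consist of one or two suboptimal arms, and let
$$A=\{D(t,y^+)\ge t/2,\text{ and }k_j(t)\le n_0\text{ for all }j\in J\}.$$
On $\mathcal E$, the event that $\theta_j(t)>y^-$ for all $j\in J$ implies $A$. For $n\le n_0$ we have $\ell_{j,n}(y^-)/\ell_{j,n}(y^+)=e^{O(Lt^{-1/3})}\le e$. So Lemma~\ref{lem:com} applies with $y=y^-$ and $y'=y^+$.

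Under $\Pr'$, \eqref{eq:stuck} shows that, outside an event of probability $O(t^{-3})$, the event $A$ implies $\min_{n\le n_0}q_{j,n}(y^+)\le\lambda$ for every $j\in J$. These events depend on different rows of $X$, and so are independent. Each has probability at most $(n_0+1)\lambda/(1-y^+)$, by \eqref{eq:sand} and the inequality $\Pr'(F^B_{n,y^+}(S_{j,n})\le u)\le u$. Hence
\begin{equation}\label{eq:joint}
\Pr\big(\theta_j(t)>y^-\text{ for all }j\in J\big)=O\big((L^4/t)^{|J|}\big),
\end{equation}
and the third term is $O(L^8/t^2)$.

\paragraph{Bounding the second term.}
For $n\le n_0$, comparing the binomial sums term by term gives $q_{i,n}(y^+)\ge e^{-O(Lt^{-1/3})}q_{i,n}(y^-)$. By \eqref{eq:joint} with $J=\{i\}$, the second term is at most
$$O(t^{-3})+O(Lt^{-1/3})\Pr(\theta_i(t)>y^-)=O(L^5t^{-4/3}).$$
Adding the three bounds proves the lemma. \qed

\section{Proof of Lemma~\ref{lem:ren}}\label{app:ren}
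We use Goldie's idea \cite{G91} of a renewal equation whose forcing term involves the unknown function. The Mellin recursion in the rational case is of a kind familiar from exponential functionals of L\'evy processes \cite{MZ06}. Oscillations of the same type occur in Flajolet's analysis of approximate counting \cite{F85}, which corresponds to a walk with deterministic steps.

\paragraph{The renewal equation.}
By Fact~\ref{f:sum}(b), the function $e^xf_k(e^x)$ and its derivative in $x$ are both bounded in absolute value by
$$(k+1)\min\{k+2,\,e^{x-R_k}\}\le(k+2)^2e^{\alpha(x-R_k)},\qquad0<\alpha<1.$$
Since $\Ex[e^{-\alpha\xi}]<1$, the function $H$ is continuously differentiable, and
\begin{equation}\label{eq:growth}
H(x)+|H'(x)|\le C_\alpha e^{\alpha x}\qquad\text{for all real $x$ and all }0<\alpha<1.
\end{equation}
Let $f(s)=H(\ln s)/s=\Ex\sum_kf_k(s)$. Conditioning on $E_0$ and on the first step of the walk gives
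$$f(s)=e^{-s}+\int_0^se^{-(s-v)}\,\Ex\big[e^{-\xi}f(e^{-\xi}v)\big]\,dv.$$
With \eqref{eq:growth}, this shows $f(0+)=1$ and $f(\infty)=0$. Differentiating gives $f'(s)=-f(s)+\Ex[e^{-\xi}f(e^{-\xi}s)]$. Multiplying by $s=e^x$, we get
\begin{equation}\label{eq:renew}
H(x)=\Ex[H(x-\xi)]+g(x),\qquad g(x)=-e^xf'(e^x)=e^{-x}\big(H(x)-H'(x)\big).
\end{equation}
The function $g$ is continuous, and $\int g=f(0+)-f(\infty)=1$. Moreover $|g(x)|\le C'_\alpha e^{-\alpha|x|}$ for every $\alpha\in(0,1)$. This follows from \eqref{eq:growth}, using the last expression in \eqref{eq:renew} for $x\ge0$ and the first equation for $x\le0$.

By \eqref{eq:growth}, $\Ex[H(x-R_n)]\to0$ as $n\to\infty$. Iterating \eqref{eq:renew} therefore gives $H(x)=\sum_{k\ge0}\Ex[g(x-R_k)]$. By Fact~\ref{f:walk}(a), $H$ is bounded. If $a/b$ is irrational, the same fact gives $H(x)\to1/d$. Otherwise it gives
$$H(x)-\frac pd\sum_{k\in\Z}g(x+kp)\to0,$$
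and it remains to identify this sum.

\paragraph{The rational case.}
Let $\hat g(z)=\int e^{zx}g(x)\,dx$, which is analytic for $|\re z|<1$ and bounded for $|\re z|\le1/2$. Let $\varphi(z)=\Ex[e^{z\xi}]$. For $-1<\re z<0$, the integral $\hat H(z)=\int e^{zx}H(x)\,dx$ converges by \eqref{eq:growth}. The first equation in \eqref{eq:renew} gives $\hat g(z)=(1-\varphi(z))\hat H(z)$. The second, after integration by parts, gives $\hat g(z+1)=(z+1)\hat H(z)$. Hence
\begin{equation}\label{eq:mellin}
(z+1)\,\hat g(z)=(1-\varphi(z))\,\hat g(z+1),\qquad-1<\re z<0.
\end{equation}

In this strip $|\varphi|<1$, and $\varphi$ is a Laurent polynomial in $e^{pz}$. So there is a convergent expansion $\ln(1-\varphi(z))=\sum_{k\in\Z}c_ke^{kpz}$ with real coefficients. Define
$$P(z)=-c_0z+\sum_{k\ne0}\frac{c_ke^{kpz}}{1-e^{kp}}.$$
The terms with $k>0$ converge for $\re z<1$, and those with $k<0$ converge for $\re z>-1$. We have $P(z)-P(z+1)=\ln(1-\varphi(z))$. By \eqref{eq:mellin}, the function
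$$\Phi(z)=\frac{\hat g(z)\,e^{-P(z)}}{\Gamma(1+z)}$$
satisfies $\Phi(z+1)=\Phi(z)$, and so extends to an entire function of period $1$. For $|\re z|\le1/2$, both $\hat g$ and $\re P$ are bounded, so Stirling's formula gives $|\Phi(z)|=O(e^{2|\operatorname{Im}z|})$. As $2<2\pi$, all nonconstant terms of the Laurent expansion of $\Phi$ in $e^{2\pi\im z}$ vanish. Thus $\Phi$ is constant.

For $\omega\in(2\pi/p)\Z$ we have $P(\im\omega)-P(0)=-\im c_0\omega$. Since $\hat g(0)=1$,
$$\hat g(\im\omega)=\Gamma(1+\im\omega)e^{-\im c_0\omega}=\int e^{\im\omega x}w_0(x+c_0)\,dx.$$
The continuous $p$-periodic functions $\sum_kg(x+kp)$ and $\sum_kw_0(x+c_0+kp)$ therefore have the same Fourier coefficients, and so they are equal. \qed

\end{document}
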